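# An Elementary Consistency Proof for Sieve Regression with Misclassified Competing Risks Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the cause of failure is recorded with error, a competing risks regression must be corrected for the misclassification. Balanos et al. make this correction with a B-spline sieve pseudo-likelihood, and argue consistency through bracketing entropy, Glivenko–Cantelli preservation and compactness. We give a short direct proof. Bounding each logarithm in the pseudo-likelihood by a tangent line leaves an expression that is linear in the fitted hazards, and the Dvoretzky–Kiefer–Wolfowitz inequality is enough to control it. Varying the slope of the tangent then identifies the limit. The spline coefficients need not be bounded, any $o(\sqrt n)$ knots with vanishing spacing are allowed, and the convergence is uniform. A separate result treats log cumulative hazards that are unbounded at the origin, which the original conditions exclude.

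**Keywords:** Competing risks; Consistency; Misclassification; Pseudo-likelihood; Spline sieve.

## 1 Introduction

In many competing risks studies the recorded cause of failure is not always the true one. In HIV care, for instance, an unreported death looks like a gap in care. Each observed cause-specific hazard is then a mixture of the true hazards, and an analysis that ignores the mixing is biased. Ha and Tsodikov [2] developed corrections for the proportional hazards model, and Mpofu et al. [3] showed how to estimate the mixing probabilities from a validation study. Balanos et al. [1] insert such external estimates into a B-spline sieve likelihood. Their main theorem states that the maximizer is consistent.

The only proof of this theorem that we know of is the one in [1], which follows Zhang et al. [4] and Bakoyannis et al. [5]. It has three parts. Uniform convergence of the criterion is derived from a Taylor expansion, spline bracketing entropy [6] and a Glivenko–Cantelli preservation theorem. Separation of the maximum is derived from the Kullback–Leibler inequality and the Arzelà–Ascoli theorem. Near-maximization is derived from spline approximation rates and arguments in [4, 5]. This route also needs bounds on the spline coefficients, which the sieve in [1] does not impose. For a related competing risks sieve, Jin et al. [7] do impose such bounds.

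In this work we replace the three parts by the inequality $\log x\le vx-1-\log v$. It bounds the log pseudo-likelihood by a linear functional of the fitted hazards, and integration by parts reduces that functional to an empirical distribution function. Making the slope $v$ small just before each knot removes the need for coefficient bounds. Perturbing $v$ around one shows that the fitted hazards converge weakly, which gives consistency.

The ingredients have precedents. Pfanzagl [8] and van de Geer [9] used concavity of the logarithm to prove consistency of maximum likelihood. The tangent inequality underlies the dual representation of divergences [10]. Integration by parts against the empirical distribution function is classical in kernel estimation [11]. Bounding the fitted cumulative hazard before identifying its limit follows Murphy [12].

Section 2 recalls the model and the estimator. Section 3 states the results and compares their assumptions with those of [1]. Section 4 is a short discussion, and the proofs are in the Appendix.

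## 2 Methodology

### 2.1 Notation

Let $T$ be the failure time, $U\in(0,\tau]$ the censoring time, $X=\min(T,U)>0$ and $\Delta=I(T\le U)$. The true and recorded causes are $C,C^*\in\{1,\dots,k\}$, and $Z$ is a covariate vector. We observe $n$ independent copies of $D=(\Delta_1^*,\dots,\Delta_k^*,X,Z)$, where $\Delta_j^*=\Delta I(C^*=j)$. The true cause-specific hazards and cumulative hazards are
$$
\lambda_{0,h}(t;z)=\lambda_{0,h}(t)e^{\beta_{0,h}^Tz},\qquad
\Lambda_{0,h}(t;z)=\Lambda_{0,h}(t)e^{\beta_{0,h}^Tz},\qquad
\Lambda_{0,h}(t)=\int_0^t\lambda_{0,h}.
$$
For any other parameter value, a second argument $z$ likewise means multiplication by $e^{\beta_h^Tz}$.

### 2.2 Misclassification probabilities

The probability $P(C^*=j\mid C=h,T=t,Z=z)$ is modeled as $\pi^*_{jh}(t,z;\gamma)$. We write $\pi_{jh}$ for this function at the true $\gamma_0$, and $\hat\pi_{jh}$ for it at an estimate $\hat\gamma_{n'}$ from an external sample of size $n'$. The columns of $\Pi=(\pi_{jh})$ sum to one. Recorded failures from cause $j$ have hazard $\lambda^*_{0,j}(t;z)=\sum_h\pi_{jh}(t,z)\lambda_{0,h}(t;z)$. Independent censoring and correct specification enter only through the resulting identity
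$$
E\{\Delta_j^*\,q(X,Z)\}=E\int_0^X q(t,Z)\,\lambda^*_{0,j}(t;Z)\,dt, \tag{1}
$$
valid for bounded or nonnegative measurable $q$.

### 2.3 Estimation approach

Balanos et al. parametrize the cumulative baseline hazards as $e^{\phi_h}$, which forces $\phi_{0,h}(0)=-\infty$. Their condition C3, however, requires $\phi_{0,h}$ to have a continuous positive derivative on the closed interval $[0,\tau]$, and hence to be bounded. The two requirements cannot hold together. To cover both, we fix constants $\kappa_h\ge0$ and put
$$
\Lambda_h(t)=e^{\phi_h(t)}-\kappa_h,\qquad \lambda_h(t)=e^{\phi_h(t)}\phi_h'(t),\qquad \phi_{0,h}=\log(\kappa_h+\Lambda_{0,h}).
$$
The choice $\kappa_h=0$ gives exactly the estimator of [1]. With $\kappa_h>0$ the formula for the hazard is unchanged and C3 can hold as printed. Our proof is the same for every choice and makes no use of the conflict.

The sieve $\Theta_n$ consists of the $\theta=(\beta_h,\phi_h)_{h\le k}$ with $\beta_h\in\mathcal B_h$ and
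$$
\phi_h=\sum_s c_{h,s}B_{s,m_h},\qquad c_{h,1}<c_{h,2}<\cdots,\qquad \Lambda_h(0)\ge0 .
$$
Here the $B_{s,m_h}$ are the B-splines on $[0,\tau]$ of fixed order $m_h\ge2$, with $N_{n,h}$ distinct nonrandom interior knots. The last constraint is automatic when $\kappa_h=0$. With $\lambda_j^*(t;z)=\sum_h\hat\pi_{jh}(t,z)\lambda_h(t;z)$, the log pseudo-likelihood is
$$
\ell_n(\theta)=\sum_{i=1}^n\Big\{\sum_j\Delta^*_{ij}\log\lambda^*_j(X_i;Z_i)-\sum_h\Lambda_h(X_i;Z_i)\Big\}.
$$
The estimator $\hat\theta_n$ maximizes $\ell_n$ over $\Theta_n$, exactly or to within $O_p(1)$.

## 3 Consistency of the sieve estimator

The metric used in [1] is
$$
d(\theta,\theta_0)^2=\sum_h\|\beta_h-\beta_{0,h}\|^2+\sum_hE\{\phi_h(X)-\phi_{0,h}(X)\}^2 .
$$

**Theorem 1.** *Assume (1) and conditions A1–A5 of the Appendix. Let $\hat\gamma_{n'}\xrightarrow{p}\gamma_0$ and $N_{n,h}=o(\sqrt n)$ for every $h$. Then, as $\min(n,n')\to\infty$,*
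$$
\|\hat\beta_h-\beta_{0,h}\|+\sup_{0\le t\le\tau}\big|e^{\hat\phi_h(t)}-e^{\phi_{0,h}(t)}\big|\xrightarrow{p}0,\qquad h=1,\dots,k.
$$
*If the $\phi_{0,h}$ are bounded, as under condition C3 of [1], then $\hat\phi_h\to\phi_{0,h}$ uniformly in probability, and $d(\hat\theta_n,\theta_0)\xrightarrow{p}0$.*

The theorem in [1] takes $N_{n,h}=O(n^\nu)$ with $\nu<1/(2p)$, where $p\ge1$ is the degree of smoothness. Every such $\nu$ is below $1/2$, so the whole range is covered. We use only continuity and positivity of the baseline hazards, which C3 implies, and we need no relation between $n$ and $n'$.

Otherwise A1–A5 are conditions C1–C4 of [1], with four tacit requirements written out. None of the four can simply be omitted.

1. *The covariance matrix of $Z$ is nonsingular.* Nonsingularity of $E(ZZ^T)$ alone permits $Z\equiv1$, for which $\beta_{0,h}$ is not identifiable.
2. *The knot spacing tends to zero.* The approximation step of [1] uses this, while $N_{n,h}=O(n^\nu)$ alone permits a fixed set of knots.
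3. *The misclassification model is continuous at $\gamma_0$, uniformly in $(t,z)$.* This replaces the Taylor expansion in [1] and holds for the logit models used there. Without continuity, consistency of $\hat\gamma_{n'}$ says nothing about $\hat\pi$.
4. *Observation reaches the end of the interval, $P(X=\tau)>0$.* Suppose instead that $0<P(X>\tau-u)\le e^{-1/u}$ for small $u$, with about $n^\nu$ equally spaced knots. With probability tending to one, the last knot interval contains no observation. Raising the last coefficient then leaves $\ell_n$ unchanged and makes $d$ arbitrarily large.

One can also go beyond C3 and ask for convergence in $d$ when $\kappa_h=0$, so that $\phi_{0,h}(t)$ behaves like $\log t$ near zero. The distance is then finite only if $E(\log X)^2<\infty$. For regularly spaced knots, this condition is sufficient.

**Theorem 2.** *In the setting of Theorem 1, let every $\kappa_h=0$ and $E(\log X)^2<\infty$. Suppose that for some sequence $\eta=\eta_n$ and constant $K$, the knot spacings of each cause lie in $[\eta/K,\eta]$. Then $d(\hat\theta_n,\theta_0)\xrightarrow{p}0$.*

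Theorem 2 concerns a singularity that the argument in [1] does not address. It is not used in the proof of Theorem 1.

## 4 Discussion

The proof of Theorem 1 needs only a one-sided linear bound on the criterion, so neither entropy nor compactness of a function space is involved. Misclassification costs one matrix inversion, because a perturbation $g$ of the tangent slopes tests the fitted hazards against $\Pi^Tg$. The condition $N_{n,h}=o(\sqrt n)$ lets us choose a window that is wider than the sampling error $n^{-1/2}$ and narrower than a typical knot interval. We have not considered convergence rates, asymptotic normality or data-dependent knots.

## Appendix

### Proof of Theorem 1

We write $\mathbb P_n$ for the sample mean and $P$ for expectation over one observation, with all estimates held fixed. Inside these, functions are evaluated at $(X,Z)$, or at $(t,Z)$ under an integral sign. The constant $K$ may change from line to line. The conditions are as follows.

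- **A1.** $Z$ is bounded and has a nonsingular covariance matrix.
- **A2.** Each $\mathcal B_h$ is compact and contains $\beta_{0,h}$.
- **A3.** Each $\lambda_{0,h}$ is continuous and strictly positive on $[0,\tau]$.
- **A4.** $\pi_{hh}\ge c_0>1/2$ for all $h$, and $\pi^*_{jh}(t,z;\gamma)\to\pi_{jh}(t,z)$ uniformly in $(t,z)$ as $\gamma\to\gamma_0$.
- **A5.** $P(X=\tau)>0$, and the largest knot spacing of each cause tends to zero.

Under these conditions, $e^{\beta_h^TZ}$ and $\lambda^*_{0,j}$ lie between $1/K$ and $K$.

We use two standard results. The first is the Dvoretzky–Kiefer–Wolfowitz inequality [13]: the empirical distribution function $F_n$ of a sample from any $F$ satisfies $P(\sup|F_n-F|>x)\le2e^{-2nx^2}$. Hence $E\sup|F_n-F|\le2/\sqrt n$.

The second concerns B-splines of order $m$ [14]. They are nonnegative, they sum to one, and each is supported on at most $m$ consecutive knot intervals. Moreover,
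$$
\Big(\sum_sc_sB_{s,m}\Big)'=\sum_{s\ge2}\frac{c_s-c_{s-1}}{x_s-x_{s-1}}B_{s,m-1}, \tag{2}
$$
where the Greville points $x_1<x_2<\cdots$ satisfy $x_s\in\operatorname{supp}B_{s,m}$. Derivatives at interior knots are taken from the right.

The knots of all causes together cut $[0,\tau)$ into $N=o(\sqrt n)$ cells, closed on the left. Let $\rho(t)$ be the distance from $t$ to the right end of its cell, with $\rho(\tau)=0$. Put
$$
\delta=(N\sqrt n)^{-1/2},\qquad w(t)=\min\{1,\rho(t)/\delta\},
$$
so that $N\delta\to0$ and $\delta\sqrt n\to\infty$. For a right-continuous $F$ on $[0,\tau]$, let $V(F)$ be $|F(0)|$ plus the total variation of $F$.

**Lemma 1.** *For every $\theta\in\Theta_n$, $V(w\lambda_h)\le K\Lambda_h(\tau)/\delta$.*

*Proof.* On a cell, $\phi_h'$ is a nonnegative polynomial of bounded degree. Equivalence of norms on a finite-dimensional space and rescaling give $v\phi_h'(t)\le K\int_t^{t+v}\phi_h'$ for $0<v\le\rho(t)$. Multiplying by $e^{\phi_h(t)}$ and using that $\phi_h$ increases, we get
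$$
v\lambda_h(t)\le K\int_t^{t+v}\lambda_h . \tag{3}
$$
Taking $v=\rho(t)$ shows that $0\le w\lambda_h\le K\delta^{-1}\int_J\lambda_h$ on each cell $J$.

The cell splits into at most two intervals on which the derivative of $w\lambda_h$ is $e^{\phi_h}$ times a polynomial of bounded degree. So $w\lambda_h$ has a bounded number of monotone pieces on $J$, and $V(w\lambda_hI_J)\le K\delta^{-1}\int_J\lambda_h$. Summing over cells gives the result. ∎

**Lemma 2.** *For each bounded measurable $q(D)$ there is $\xi_n(q)=O_p(n^{-1/2})$ such that, for all $\beta\in\bigcup_h\mathcal B_h$ and all right-continuous $F$ of bounded variation,*
$$
\big|(\mathbb P_n-P)\{q\,e^{\beta^TZ}F(X)\}\big|\le\xi_n(q)V(F).
$$

*Proof.* Suppose first that $0\le q\le1$. Let $X'=X$ with conditional probability $q(D)$, and $X'=-1$ otherwise. Then $E\{I(X'\ge t)\mid D\}=qI(X\ge t)$ for $t\ge0$. Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality for $X'$ give
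$$
E\sup_{t\ge0}|(\mathbb P_n-P)\{qI(X\ge t)\}|\le2/\sqrt n .
$$
For general $q$, taking positive and negative parts gives the bound $4\|q\|_\infty/\sqrt n$.

Apply this to $qZ^\alpha$ for each multi-index $\alpha$, and sum the series $e^{\beta^TZ}=\sum_\alpha\beta^\alpha Z^\alpha/\alpha!$. Since $\beta$ and $Z$ are bounded, the variable $\xi_n(q)=\sup_{\beta,t}|(\mathbb P_n-P)\{qe^{\beta^TZ}I(X\ge t)\}|$ has mean at most $K\|q\|_\infty/\sqrt n$. Finally, write $F(X)=F(0)+\int_{(0,\tau]}I(X\ge t)\,dF(t)$. ∎

**Step 1: a lower bound for the maximum.** Up to a term free of $\theta$, $\ell_n(\theta)/n$ equals
$$
R_n(\theta)=\mathbb P_n\Big[\sum_j\Delta_j^*\log\frac{\lambda_j^*}{\lambda^*_{0,j}}-\sum_h(\Lambda_h-\Lambda_{0,h})\Big].
$$
Fix $\epsilon>0$ and let $\psi_h=\log(\kappa_h+\epsilon+\Lambda_{0,h})$, which has a continuous positive derivative. The splines with coefficients $\psi_h(x_s)$, together with $\beta_0$, form a point of $\Theta_n$.

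By (2) and the mean value theorem, these splines and their derivatives are convex combinations of nearby values of $\psi_h$ and $\psi_h'$. Their hazards therefore converge uniformly to $\lambda_{0,h}$, and their cumulative hazards to $\Lambda_{0,h}+\epsilon$. At this point of the sieve, $R_n\ge-K\epsilon-o_p(1)$. As $\epsilon$ is arbitrary,
$$
R_n(\hat\theta_n)\ge-o_p(1). \tag{4}
$$

**Step 2: the tangent bound.** Let $A_n=1+\sum_h\hat\Lambda_h(\tau)$. For bounded measurable $f=(f_h(t,z))_{h\le k}$, define
$$
L_n(f)=\sum_hP\int_0^Xf_h\,(\hat\lambda_h-\lambda_{0,h})\,dt .
$$
Fix a measurable $g=(g_j(t,z))_{j\le k}$ with $\|g\|_\infty\le1/2$, and let $f=\Pi^Tg$, so that $\sum_j\pi_{jh}(1+g_j)=1+f_h$. We claim that
$$
0\le\sum_hP\hat\Lambda_h(0;Z)\le L_n(f)+\|g\|_\infty^2+o_p(A_n). \tag{5}
$$
Apply $\log x\le vx-1-\log v$ with $x=\hat\lambda_j^*/\lambda^*_{0,j}$ and $v=w(1+g_j)$. This gives $R_n(\hat\theta_n)\le T_1-T_2+T_3$, where
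$$
\begin{aligned}
T_1&=\mathbb P_n\Big[\sum_j\Delta_j^*\,w\,(1+g_j)\frac{\hat\lambda_j^*}{\lambda^*_{0,j}}-\sum_h\hat\Lambda_h\Big],\\
T_2&=\mathbb P_n\Big[\sum_j\Delta_j^*\{1+\log(1+g_j)\}-\sum_h\Lambda_{0,h}\Big],\\
T_3&=\mathbb P_n\{\Delta\log(1/w)\}.
\end{aligned}
$$

The term $T_3$ is nonnegative. By (1), its mean is at most $KN\int_0^\delta\log(\delta/t)\,dt=KN\delta$, so $T_3=o_p(1)$.

For $T_2$, use the law of large numbers, (1), and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. These give
$$
T_2\ge\sum_hP\int_0^Xf_h\lambda_{0,h}\,dt-\|g\|_\infty^2-o_p(1).
$$

For $T_1$, we have $V(w\hat\lambda_h)\le KA_n/\delta$ by Lemma 1, and $V(\hat\Lambda_h)\le A_n$. Since $\delta\sqrt n\to\infty$, the error in Lemma 2 is $o_p(A_n)$ for both functions. In particular $\mathbb P_n(\Delta w\hat\lambda_h)=O_p(A_n)$, so by A4 replacing $\hat\pi$ with $\pi$ changes $T_1$ by $o_p(A_n)$. By Lemma 2, replacing $\mathbb P_n$ with $P$ then changes it by another $o_p(A_n)$. Now (1) and $w\le1$ give
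$$
\begin{aligned}
T_1&\le\sum_hP\Big[\int_0^X(1+f_h)\hat\lambda_h\,dt-\hat\Lambda_h(X;Z)\Big]+o_p(A_n)\\
&=\sum_hP\Big[\int_0^Xf_h\hat\lambda_h\,dt-\hat\Lambda_h(0;Z)\Big]+o_p(A_n).
\end{aligned}
$$
These three bounds and (4) prove (5).

**Step 3: three choices of slope.** First take every $g_j=-1/2$, so that every $f_h=-1/2$. Then (5) gives $\sum_hP\hat\Lambda_h(X;Z)\le K+o_p(A_n)$. The left side is at least $(A_n-1)/K$ because $P(X=\tau)>0$. Hence $A_n=O_p(1)$.

Next take $g=0$. Then (5) gives $\hat\Lambda_h(0)\xrightarrow{p}0$.

Finally, A4 gives $\|\Pi^Ty\|_\infty\ge(2c_0-1)\|y\|_\infty$ for $y\in\mathbb R^k$, as one sees at a coordinate where $|y_h|$ is largest. Thus $(\Pi^T)^{-1}$ exists and is uniformly bounded. For any bounded $f$ and small $\epsilon>0$, we may take $g=\pm\epsilon(\Pi^T)^{-1}f$ in (5). This yields $\epsilon|L_n(f)|\le K\epsilon^2\|f\|_\infty^2+o_p(1)$. Therefore
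$$
L_n(f)\xrightarrow{p}0\quad\text{for every fixed bounded measurable }f. \tag{6}
$$

**Step 4: recovering the parameters.** Fix $h$ and $a\in(0,\tau]$, and let $S_a(\beta)=E\{I(X\ge a)e^{\beta^TZ}\}>0$. In (6), take
$$
f_h(t,z)=I(t\le a)\,q(z)\,\frac{P(X\ge a\mid Z=z)}{P(X\ge t\mid Z=z)},
$$
with $0/0=0$ and all other components zero. The ratio is at most one for $t\le a$. Choose $q(z)$ to be $1$ or a coordinate of $z$. Since $\hat\Lambda_h(0)\xrightarrow{p}0$, we obtain
$$
\hat\Lambda_h(a)S_a(\hat\beta_h)\xrightarrow{p}\Lambda_{0,h}(a)S_a(\beta_{0,h}),\qquad
\hat\Lambda_h(a)\nabla S_a(\hat\beta_h)\xrightarrow{p}\Lambda_{0,h}(a)\nabla S_a(\beta_{0,h}). \tag{7}
$$
Dividing gives $\nabla\log S_a(\hat\beta_h)\xrightarrow{p}\nabla\log S_a(\beta_{0,h})$.

By A1 and $X>0$, the covariance of $Z$ given $X\ge a$ is nonsingular for small $a$. For such $a$, $\log S_a$ is strictly convex. Its gradient is then continuous and injective, so its restriction to the compact set $\mathcal B_h$ has a continuous inverse. Hence $\hat\beta_h\xrightarrow{p}\beta_{0,h}$.

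The first limit in (7) now gives $\hat\Lambda_h(a)\xrightarrow{p}\Lambda_{0,h}(a)$ for every $a$. The functions are monotone and the limit is continuous, so the convergence is uniform. This is the first assertion, since $e^{\hat\phi_h}-e^{\phi_{0,h}}=\hat\Lambda_h-\Lambda_{0,h}$. If $\phi_{0,h}$ is bounded, then $e^{\phi_{0,h}}$ is bounded away from zero, and taking logarithms gives the second. ∎

### Proof of Theorem 2

We apply the tangent bound on shrinking intervals at the origin. Here $N\asymp1/\eta$, $\delta=o(\eta)$ and $n\eta^2\to\infty$.

Fix $\epsilon\in(0,1)$. The contribution to $\mathbb P_n\{\Delta\log^+(\epsilon\eta/\rho)\}$ from an interval of length $\eta$ has mean at most $K\epsilon\eta$ and variance at most $K\eta/n$. Chebyshev's inequality and a union bound over $O(1/\eta)$ intervals show that, with probability tending to one,
$$
\mathbb P_n\{\Delta I(X<t)\log^+(\epsilon\eta/\rho)\}\le K\epsilon(t+\eta)\quad\text{for all }t. \tag{8}
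$$
Every subsequence thus has a further subsequence along which the following hold almost surely:

- inequality (8) holds eventually, for each rational $\epsilon$;
- the limits in Theorem 1 hold, and $\hat\pi\to\pi$ uniformly;
- $\hat\theta_n$ maximizes $R_n$ to within $o(\eta)$;
- $\xi_n(q)=o(\delta)$ for the countably many $q$ used below.

Fix such a sample path, and let constants depend on it. It suffices to prove that $\hat\phi_h(u)\ge\log u-K$ on $(0,\tau]$ for large $n$. Indeed, $\hat\phi_h\le K$ and $\hat\phi_h\to\phi_{0,h}$ pointwise on $(0,\tau]$, so dominated convergence then applies.

Let $b>0$ be the smallest number such that $|\hat\phi_h-\phi_{0,h}|\le1$ on $[b,\tau]$ for all $h$. Theorem 1 gives $b\to0$. We show that $b=O(\eta)$ and $\hat\Lambda_h(0)\ge\eta/K$, which together imply the required bound.

We suppress $h$ where possible and write $c_s$ for the coefficients of $\hat\phi$. Call $c_s$ *active* at $u$ if $u\in\operatorname{supp}B_{s,m}$. In that case $|x_s-u|\le m\eta$ and $\hat\phi(u-m\eta)\le c_s\le\hat\phi(u+m\eta)$, with arguments truncated to $[0,\tau]$. By Lemma 2, the failures in any interval $J$ make up a fraction at most $K|J|+o(\eta)$ of the sample.

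**Step 1: $b=O(\eta)$.** Otherwise pass to a subsequence with $b/\eta\to\infty$, and put $\sigma=\sqrt{b\eta}$. Since $\sum_h\hat\Lambda_h(3b)\le Kb$, the pigeonhole principle gives $t\in[2b,3b]$ with $\sum_h\{\hat\Lambda_h(t)-\hat\Lambda_h(t-\sigma)\}\le K\sigma$. Define $\tilde\theta$ by keeping $\hat\beta$ and setting, for each cause,
$$
e^{\tilde c_s}=\sigma+\Lambda_0\{\min(x_s,t+\sigma)\}+\{e^{c_s}-\hat\Lambda(t-\sigma)\}_+ .
$$
These coefficients increase strictly because $\eta=o(\sigma)$, so $\tilde\theta\in\Theta_n$. We compare hazards on three ranges.

*On $[0,t-2\sigma]$*, the active $\tilde c_s$ equal $\psi(x_s)$, where $\psi=\log(\sigma+\Lambda_0)$. Both $\psi$ and $\log\psi'$ vary by $o(1)$ over distances $O(\eta)$. By (2), $\tilde\lambda/\lambda_0\to1$ uniformly on this range.

*On $[t-2\sigma,t+2\sigma]$*, the active $e^{c_s}$ and $e^{\tilde c_s}$ are of order $t$. At points left of $t$, the increments of the active $e^{\tilde c_s}$ are at least those of $\Lambda_0(x_s)$. At points right of $t$, they are at least those of $e^{c_s}$. By (2), $\tilde\lambda\ge\lambda_0/K$ on the left half and $\tilde\lambda\ge\hat\lambda/K$ on the right half. The failures in this range are a fraction $o(t)$ of the sample.

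*On $[t+2\sigma,\tau]$*, the active coefficients satisfy $c_s\ge\hat\phi(t)$ and $\tilde c_s=c_s+G(c_s)$, where
$$
G(c)=\log(1+ae^{-c}),\qquad a=\sigma+\Lambda_0(t+\sigma)-\hat\Lambda(t-\sigma)=\Lambda_0(t)-\hat\Lambda(t)+o(t).
$$
For $c\ge\hat\phi(t)$, the function $G$ is monotone, $|G|\le2$ and $1+G'=e^{-G}$. On a knot interval, therefore, $\tilde\phi\ge\hat\phi+\min G$ and $\tilde\phi'\ge\hat\phi'e^{-\max G}$, with extremes taken over the range of the active $c_s$. Thus $\log(\hat\lambda/\tilde\lambda)\le\max G-\min G$. These oscillations sum to at most $2m$ over the knot intervals, and each interval holds a fraction $O(\eta)$ of failures. The total loss in the logarithmic part of $R_n$ on this range is $O(\eta)=o(t)$.

We next compare cumulative hazards. On the third range, $\tilde\Lambda(u)-\hat\Lambda(u)=ae^{\hat\phi(u)-c}$ for some $c$ in the range of the coefficients active at $u$. The exponent is bounded by the definition of $b$, and tends to zero uniformly away from the origin by Theorem 1. On the first two ranges both cumulative hazards are $O(t)$. With $\mu_h=Ee^{\beta_{0,h}^TZ}$, it follows from $X>0$ that
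$$
\mathbb P_n(\tilde\Lambda_h-\hat\Lambda_h)=\mu_h\{\Lambda_{0,h}(t)-\hat\Lambda_h(t)\}+o(t).
$$
The inequality $R_n(\hat\theta_n)\ge R_n(\tilde\theta)-o(\eta)$ now yields
$$
\sum_h\mu_h\{\hat\Lambda_h(t)-\Lambda_{0,h}(t)\}\le\mathbb P_n\Big[I(X<t)\sum_j\Delta_j^*\log\frac{\hat\lambda_j^*}{\lambda^*_{0,j}}\Big]+o(t). \tag{9}
$$

Bound the right side by tangents as in the proof of Theorem 1. Use $g=(\Pi^T)^{-1}f$, where $f_h(u,z)=\pm\epsilon I(u<v)$ for one cause $h$, a point $v\le t$ and a small rational $\epsilon\ge0$. The other components of $f$ are zero.

All errors are $o(t)$, uniformly in $v$. The term in $\log(1/w)$ is covered by (8). The remaining terms are covered by Lemma 2 and $\hat\pi\to\pi$, since the proof of Lemma 1 gives $V(w\hat\lambda_lI_{[0,v)})\le K\hat\Lambda_l(t+\eta)/\delta=O(t/\delta)$. So the right side of (9) is at most
$$
\sum_lP\int_0^{\min(X,t)}(1+f_l)(\hat\lambda_l-\lambda_{0,l})\,du+K\epsilon^2t+o(t).
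$$
Since $P\{I(X\ge u)e^{\hat\beta_l^TZ}\}\to\mu_l$ uniformly in $u\le t$, and likewise with $\beta_{0,l}$, we conclude that
$$
\sum_l\mu_l\hat\Lambda_l(0)\le\pm\epsilon\mu_h\{\hat\Lambda_h(v)-\hat\Lambda_h(0)-\Lambda_{0,h}(v)\}+K\epsilon^2t+o(t).
$$
Taking $\epsilon=0$, and then arbitrarily small $\epsilon>0$, gives $\sup_{v\le t}|\hat\Lambda_h(v)-\Lambda_{0,h}(v)|=o(t)$. Hence $\hat\phi_h-\phi_{0,h}\to0$ uniformly on $[b/2,t]$ for every $h$, contradicting the minimality of $b$.

**Step 2: $\hat\Lambda_h(0)\ge\eta/K$.** By Step 1, $e^{c_s}=O(\eta)$ for each fixed $s$, and $e^{c_s}\asymp\eta$ for some fixed $s$. Recall that $\hat\Lambda_h(0)=e^{c_1}$. If the claim fails, there are a subsequence and a fixed $r\ge1$ with $e^{c_r}=o(\eta)$ and $e^{c_{r+1}}\asymp\eta$.

For this cause alone, replace $c_s$ by $\tilde c_s=c_{r+1}-(r+1-s)$ for $s\le r$. The spline changes only on $[0,t)$, where $t\asymp\eta$ is the right end of the support of $B_{r,m}$. All cumulative hazards are $O(\eta)$ there and $\mathbb P_nI(X<t)\to0$. The cumulative hazard part of $R_n$ therefore changes by $o(\eta)$.

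For $m'\in\{m-1,m\}$, consider the sum of the B-splines of order $m'$ supported in $[0,t]$. It is nonincreasing. On the last knot interval before $t$, it equals $(t-u)^{m'-1}$ divided by a product of $m'-1$ knot differences, each at most $m\eta$. So it is at least $(\rho/\eta)^m/K$ throughout $[0,t)$.

With $m'=m$, this shows that $\hat\Lambda_h(u)=o(\eta)$ uniformly over $u<t$ with $\rho(u)/\eta$ bounded away from zero. By (3) with $v=\rho/2$, $\hat\lambda_h\to0$ uniformly on every such set. With $m'=m-1$, formula (2) gives the first of the following bounds on $[0,t)$, and (3) gives the second:
$$
\tilde\lambda_h\ge(\rho/\eta)^m/K,\qquad \hat\lambda_l\le K\eta/\rho\quad(l=1,\dots,k).
$$

Fix a rational $\epsilon\in(0,1/2]$. For large $n$, the replacement does not lower the logarithmic term of any failure with $\rho\ge\epsilon^2\eta$. It lowers that of any other failure before $t$ by at most $\log^+(\hat\lambda_h/\tilde\lambda_h)\le K\log^+(\epsilon\eta/\rho)$. By (8), the total loss in $R_n$ is at most $K\epsilon\eta$. As $\epsilon$ is arbitrary, this loss is $o(\eta)$.

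On the other hand, for a small fixed $\epsilon_0$, the set $\{u<t:\rho(u)\ge\epsilon_0\eta\}$ is a union of boundedly many intervals of total length at least $t/2$. By (1) and Lemma 2, failures in this set recorded as cause $h$ are a fraction at least $\eta/K$ of the sample. At each of them, $\hat\lambda_h^*$ is bounded, and by A4 the replacement raises it by at least $1/K$.

Thus $R_n$ increases by at least $\eta/K-o(\eta)$, contradicting the definition of $\hat\theta_n$. ∎
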